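\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Bb}{\mathcal{B}_b}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\title{A Short Proof of the Error Bound for\\
Multilevel Sequential Monte Carlo Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the multilevel sequential Monte Carlo (MLSMC) sampler of
Beskos, Jasra, Law, Tempone and Zhou, which estimates an expectation by moving
one particle system through a hierarchy of discretised distributions. Their main
theorem bounds the mean squared error of the estimator, and is proved by
estimating the correlation between every pair of levels. We give a short,
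self-contained proof in which no such estimate appears. The error is grouped by
the level at which it is created, and each contribution is controlled by two
applications of one elementary lemma on reweighting. Only first and second
moments are used, and no convergence result for particle systems is invoked. The
resulting bound implies the original one and has smaller cross terms.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\eta_0,\eta_1,\dots$ be probability measures on a measurable space
$(E,\mathcal{E})$, of the form
\[
\eta_l(du)=\frac{\gamma_l(u)}{Z_l}\,du\ ,
\]
where $\gamma_l:E\to(0,\infty)$ can be evaluated but the constant $Z_l$ need not
be available. One may think of $\eta_l$ as the posterior of a Bayesian inverse
problem whose forward equation is solved on a mesh of width $h_l$. As $l$ grows,
$\eta_l$ approaches the exact posterior $\eta_\infty$ and $\gamma_l$ becomes more
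expensive. The task is to estimate $\bbE_{\eta_L}[g(U)]$ for a bounded function
$g$ and a fine level $L$.

Multilevel Monte Carlo (MLMC) \cite{giles} writes this expectation as a coarse
term plus small increments, and spends few samples on the expensive increments.
If these are estimated independently, with $N_l$ samples of variance $V_l$ at
level $l$, the total variance is $\sum_l V_l/N_l$. For targets that cannot be
sampled directly, Beskos, Jasra, Law, Tempone and Zhou \cite{bjltz} estimate all
the increments from a single sequential Monte Carlo (SMC) sampler \cite{ddj}. The
estimates are then biased and dependent. Their main result,
\cite[Theorem 3.1]{bjltz}, shows that the mean squared error (MSE) still obeys a
bound of MLMC type, up to a sum over pairs of levels. This bound has been applied
and adapted in \cite{jlz,dili}. A version for non-compact spaces under drift
conditions, a setting not treated here, is given in \cite{djl}.

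The proof in \cite{bjltz} expands the square and splits the cross moment of each
pair of levels into four terms. These are handled by a covariance proposition,
which rests on a first-order expansion of the particle error, three further
lemmas, and the time-uniform $L_r$ estimates of \cite[Theorem 7.4.4]{delmoral}.
We are not aware of a simpler argument in the literature.

The proof below never pairs two levels. It follows the sampling error made at
level $p$ through all later increments, and collects its effects in one random
variable $X_p$. Given the past, $X_p$ has size $\cO(N_p^{-1/2})$ and mean
$\cO(N_p^{-1})$, so $\sum_pX_p$ is a martingale plus a small drift. To obtain both
orders at once, we combine them in one norm and prove one lemma on how reweighting
acts on that norm. Applied to the product of many weights, the lemma does the job
of the time-uniform estimates. Applied again to the last weight, it produces the
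small factor on which the multilevel gain depends.

Several ingredients are known, and are reproved here in a few lines each.
Telescoping along the Feynman--Kac semigroup, and the representation of that
semigroup behind Lemma \ref{lem:forget}, come from Del Moral and Guionnet
\cite{dg}; see also \cite[Section 7.4.3]{delmoral}. Telescoping was applied to
additive functionals in particle smoothing in \cite{dds,dl}. The closest argument
to ours is that of Dubarry and Le Corff \cite{dl}, who split the smoothing error
into a martingale and remainders of order $1/N$. Identity \eqref{eq:D} below is
the basic identity of \cite[Section 3.2]{bjltz}, centred at an arbitrary measure
in place of the target. For i.i.d.\ samples, Lemma \ref{lem:reweight} is a form of
the familiar bias and MSE bounds for self-normalised importance sampling; compare
\cite[Theorem 2.1]{apss}. Our contribution is to state that estimate so that it
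can be iterated, and to telescope the nonlinear multilevel increment itself. This
is what removes the covariance analysis.

Section \ref{sec:smc} fixes notation and recalls the estimator. Section
\ref{sec:main} states and proves the bound, and then draws its consequence for the
choice of sample sizes.

\section{Sequential Monte Carlo Methods}\label{sec:smc}

\subsection{Notations}

We write $\cP(E)$ for the probability measures on $E$, and $\Bb(E)$ for the
bounded measurable real functions, with supremum norm $\|\cdot\|_\infty$. For a
measure $\mu$ and a Markov kernel $P$, put $\mu(f)=\int f\,d\mu$,
$Pf(u)=\int f(v)P(u,dv)$ and $(\mu P)(f)=\mu(Pf)$. For a random variable $X$, put
$\|X\|_2=\bbE[X^2]^{1/2}$. Given $\mu\in\cP(E)$ and a $\mu$-integrable function
$G>0$, the reweighted measure and the change caused by reweighting are
\[
\Psi_G(\mu)(f)=\frac{\mu(Gf)}{\mu(G)}\ ;\qquad H_G(\mu)=\Psi_G(\mu)-\mu\ .
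\]
Neither is affected by multiplying $G$ by a positive constant.

\subsection{Algorithm}

For $l\ge0$ set
\[
G_l=\frac{\gamma_{l+1}}{\gamma_l}\ ,\qquad
w_l=\frac{Z_l}{Z_{l+1}}\,G_l=\frac{d\eta_{l+1}}{d\eta_l}\ ,\qquad
\delta_l=\|w_l-1\|_\infty\ .
\]
For $l\ge1$ let $M_l$ be a Markov kernel with $\eta_lM_l=\eta_l$, and let
$\Phi_l(\mu)=\Psi_{w_{l-1}}(\mu)M_l$. Thus $\Phi_l(\eta_{l-1})=\eta_l$.

Fix $L\ge1$ and, as in \cite{bjltz}, integers $N_0\ge N_1\ge\dots\ge N_{L-1}\ge1$.
At level $l\in\{0,\dots,L-1\}$ the sampler holds $N_l$ particles. Denote their
empirical measure by $\mu_l$ (this is $\eta_l^{N_l}$ in \cite{bjltz}). Let $\cF_l$
be the $\sigma$-algebra generated by the particles of levels $0,\dots,l$, with
$\cF_{-1}$ trivial. Multinomial resampling followed by mutation means that, given
$\cF_{l-1}$, the particles of level $l$ are i.i.d.\ with law $\nu_l$, where
\[
\nu_0=\eta_0\ ;\qquad \nu_l=\Phi_l(\mu_{l-1})\ ,\quad l\ge1\ .
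\]
The MLSMC estimator and the quantity it estimates are
\begin{equation}\label{eq:est}
\widehat Y=\mu_0(g)+\sum_{n=0}^{L-1}H_{w_n}(\mu_n)(g)\ ;\qquad
\eta_L(g)=\eta_0(g)+\sum_{n=0}^{L-1}H_{w_n}(\eta_n)(g)\ .
\end{equation}
As $H_{w_n}=H_{G_n}$, no normalising constant is needed to compute $\widehat Y$.

\section{Analysis of multilevel SMC}\label{sec:main}

\subsection{Main Result}

The hypotheses of \cite{bjltz} are the following.
\begin{itemize}
\item[({\bf A1})] For some $0<\underline C<\overline C<\infty$, one has
$\underline C\le G_l(u)\le\overline C$ for all $l\ge1$, $u\in E$.
\item[({\bf A2})] For some $\rho\in(0,1)$, one has $M_l(u,A)\ge\rho\,M_l(v,A)$ for
all $l\ge1$, $u,v\in E$, $A\in\mathcal E$.
\end{itemize}
The only role of (A1) will be to bound $B:=\sup_{l\ge0}\|w_l\|_\infty$. Note that
$B\ge1$ and $\delta_l\le B$.

\begin{theorem}\label{thm:main}
Assume (A2) and $B<\infty$. There is a $C<\infty$, depending only on $B$ and
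$\rho$, such that for all $g\in\Bb(E)$ with $\|g\|_\infty\le1$,
\begin{equation}\label{eq:main}
\bbE\big[\{\widehat Y-\eta_L(g)\}^2\big]\le
C\,\bigg(\frac1{N_0}+\sum_{l=0}^{L-1}\frac{\delta_l^2}{N_l}
+\Big(\sum_{l=0}^{L-1}\frac{\delta_l}{N_l}\Big)^2\bigg)\ .
\end{equation}
\end{theorem}

Since $\delta_{l-1}=\|\frac{Z_{l-1}}{Z_l}G_{l-1}-1\|_\infty$, the next statement
is \cite[Theorem 3.1]{bjltz}, except that there $\kappa$ is some number in $(0,1)$
and here it is arbitrary.

\begin{cor}\label{cor:orig}
Assume (A1--2). There is a $C<\infty$, independent of $L$ and of the $N_l$, such
that for every $\kappa\in[0,1)$ and all $g\in\Bb(E)$ with $\|g\|_\infty=1$,
\[
\bbE\big[\{\widehat Y-\eta_L(g)\}^2\big]\le
C\,\bigg(\frac1{N_0}+\sum_{l=1}^{L}\frac{\delta_{l-1}^2}{N_{l-1}}
+\sum_{1\le l<q\le L}\delta_{l-1}\delta_{q-1}
\Big\{\frac{\kappa^{q-l}}{N_{l-1}}+\frac{1}{N_{l-1}^{1/2}N_{q-1}}\Big\}\bigg)\ .
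\]
\end{cor}

\begin{proof}
If $\delta_0=\infty$, the right side is infinite. Otherwise
$B\le\max\{1+\delta_0,\overline C/\underline C\}$, because
$w_l=G_l/\eta_l(G_l)$. Expand the last square in \eqref{eq:main}, and use
$N_l^{-2}\le N_l^{-1}$ on the diagonal and $N_l^{-1}\le N_l^{-1/2}$ off it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For $N\ge1$, a random variable $X$ and a random signed measure $\Delta$, define
\[
[X]_N=\max\big\{\sqrt N\,\|X\|_2\,,\ N\,|\bbE X|\big\}\ ;\qquad
[\Delta]_N=\sup_{\|f\|_\infty\le1}[\Delta(f)]_N\ ,
\]
the supremum being over non-random $f\in\Bb(E)$. Both satisfy the triangle
inequality, and $[\Delta P]_N\le[\Delta]_N$ for any Markov kernel $P$. If $\mu$ is
the empirical measure of $N$ independent draws from $\nu$, then
$[\mu-\nu]_N\le1$.

\begin{lem}[Reweighting]\label{lem:reweight}
Let $\nu\in\cP(E)$ and $0<G\in\Bb(E)$ be non-random, and let $\mu$ be a random
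probability measure. If $[\mu-\nu]_N\le a$ and $\|G/\nu(G)-1\|_\infty\le\tau$, then
\[
[H_G(\mu)-H_G(\nu)]_N\le a\tau\,(2+a+2a\tau)\ .
\]
\end{lem}

\begin{proof}
Put $\varphi=G/\nu(G)-1$, $\Delta=\mu-\nu$ and $D=H_G(\mu)-H_G(\nu)$, and let
$\|f\|_\infty\le1$. Every $m\in\cP(E)$ satisfies
$\Psi_G(m)(f)\,(1+m(\varphi))=m(f)+m(\varphi f)$, that is,
\[
H_G(m)(f)=m(\varphi f)-\Psi_G(m)(f)\,m(\varphi)\ .
\]
Take $m=\mu$ and $m=\nu$ and subtract. Since $\nu(\varphi)=0$,
\begin{equation}\label{eq:D}
D(f)=\Delta(\varphi f)-\Psi_G(\mu)(f)\,\Delta(\varphi)\ .
\end{equation}
As $|\Psi_G(\mu)(f)|\le1$, this gives $\sqrt N\,\|D(f)\|_2\le2a\tau$. Now
substitute $\Psi_G(\mu)=\Psi_G(\nu)+\Delta+D$ in \eqref{eq:D}. The number
$\Psi_G(\nu)(f)\in[-1,1]$ is non-random, so by Cauchy--Schwarz
\begin{align*}
N\,|\bbE D(f)|
&\le N\,|\bbE\Delta(\varphi f)|+N\,|\bbE\Delta(\varphi)|
+N\,\|\Delta(f)+D(f)\|_2\,\|\Delta(\varphi)\|_2\\
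&\le a\tau+a\tau+(a+2a\tau)\,a\tau\ .\qedhere
\end{align*}
\end{proof}

Integrating (A2) against $\eta_l$ in either variable, and using
$\eta_lM_l=\eta_l$, gives
\begin{equation}\label{eq:mix}
\rho\,\eta_l\le M_l(u,\cdot)\le\rho^{-1}\eta_l\ ;\qquad\text{hence}\quad
\Phi_l(\mu)\ge\rho\,\eta_l\quad\text{for all }\mu\in\cP(E)\ .
\end{equation}
Let $\theta=1-\rho^2$ and $\Phi_{p,n}=\Phi_n\circ\dots\circ\Phi_{p+1}$, with
$\Phi_{n,n}$ the identity.

\begin{lem}[Forgetting]\label{lem:forget}
Assume (A2) and $B<\infty$. For $0\le p\le n$ there are a Markov kernel $P$ and a
function $W$, with $0<W\le B/\rho$ and $\eta_p(W)=1$, such that
\[
\Phi_{p,n}(\mu)-\Phi_{p,n}(\nu)=\theta^{\,n-p}\,\{\Psi_W(\mu)-\Psi_W(\nu)\}P
\qquad\text{for all }\mu,\nu\in\cP(E)\ .
\]
\end{lem}

\begin{proof}
We use backward induction on $p$. For $p=n$ take $W=1$ and $P$ the identity. Given
$(W,P)$ for some $p\ge1$, set
\[
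W'=w_{p-1}\,M_pW\ ,\qquad S(u,dv)=\frac{M_p(u,dv)\,W(v)}{M_pW(u)}\ ,
\]
so that $\Psi_W(\Phi_p(\mu))=\Psi_{W'}(\mu)S$ and $\eta_{p-1}(W')=\eta_p(M_pW)=1$.
By \eqref{eq:mix}, $0<M_pW\le1/\rho$. Therefore $0<W'\le B/\rho$ and
$S(u,\cdot)\ge\rho^2\,\Psi_W(\eta_p)$. We may thus write
$S(u,\cdot)=\rho^2\,\Psi_W(\eta_p)+\theta R(u,\cdot)$ with $R$ a Markov kernel. The
first summand does not depend on $u$, so
\[
\Psi_W(\Phi_p(\mu))-\Psi_W(\Phi_p(\nu))=\theta\,\{\Psi_{W'}(\mu)-\Psi_{W'}(\nu)\}R\ .
\]
Since $\Phi_{p-1,n}=\Phi_{p,n}\circ\Phi_p$, the pair $(W',RP)$ serves for $p-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Below, $C$ denotes constants that depend only on $B$ and $\rho$.

\smallskip\noindent\emph{Step 1: decomposition.} For $0\le p\le n\le L-1$, the
effect of sampling at level $p$ on the $n$th increment is
\[
X_{p,n}=H_{w_n}\big(\Phi_{p,n}(\mu_p)\big)(g)-H_{w_n}\big(\Phi_{p,n}(\nu_p)\big)(g)\ .
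\]
It is bounded and $\cF_p$-measurable. We have $\Phi_{0,n}(\nu_0)=\eta_n$, and
$\Phi_{p,n}(\nu_p)=\Phi_{p-1,n}(\mu_{p-1})$ for $p\ge1$. Hence
$\sum_{p=0}^nX_{p,n}$ telescopes to $H_{w_n}(\mu_n)(g)-H_{w_n}(\eta_n)(g)$, and
\eqref{eq:est} gives
\begin{equation}\label{eq:dec}
\widehat Y-\eta_L(g)=(\mu_0-\eta_0)(g)+\sum_{p=0}^{L-1}X_p\ ,\qquad
X_p:=\sum_{n=p}^{L-1}X_{p,n}\ .
\end{equation}

\smallskip\noindent\emph{Step 2: one level.} Fix $p\le n$ and the values of all
particles before level $p$. Write $[\,\cdot\,]$ for $[\,\cdot\,]_{N_p}$ under the
resulting conditional law. Then $\nu_p$ is non-random and $[\mu_p-\nu_p]\le1$. By
\eqref{eq:mix} and $\nu_0=\eta_0$,
\[
\nu_p\ge\rho\,\eta_p\ ,\qquad \nu:=\Phi_{p,n}(\nu_p)\ge\rho\,\eta_n\ .
\]
Take $W$ from Lemma \ref{lem:forget}. As $\nu_p(W)\ge\rho$, Lemma
\ref{lem:reweight} applies to the pair $\mu_p,\nu_p$ with $G=W$, $a=1$ and
$\tau=B/\rho^2$. Together with the triangle inequality it gives
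$[\Psi_W(\mu_p)-\Psi_W(\nu_p)]\le C$. By Lemma \ref{lem:forget},
\[
[\Phi_{p,n}(\mu_p)-\nu]\le C\,\theta^{\,n-p}\ .
\]
Next, $\nu(w_n)\ge\rho$ and $\|w_n-\nu(w_n)\|_\infty\le2\delta_n$. So Lemma
\ref{lem:reweight} applies again, to the pair $\Phi_{p,n}(\mu_p),\nu$ with $G=w_n$,
$a=C\theta^{\,n-p}$ and $\tau=2\delta_n/\rho\le2B/\rho$. It gives
$[X_{p,n}]\le C\,\theta^{\,n-p}\delta_n$. Summing over $n$, we obtain
$[X_p]\le Cb_p$, where $b_p=\sum_{n=p}^{L-1}\theta^{\,n-p}\delta_n$. That is,
\begin{equation}\label{eq:local}
\bbE[X_p^2\mid\cF_{p-1}]\le\frac{C\,b_p^2}{N_p}\ ,\qquad
\big|\,\bbE[X_p\mid\cF_{p-1}]\,\big|\le\frac{C\,b_p}{N_p}\ .
\end{equation}

\smallskip\noindent\emph{Step 3: summation.} The martingale differences
$X_p-\bbE[X_p\mid\cF_{p-1}]$ are orthogonal and have second moments at most
$\bbE[X_p^2]$. By \eqref{eq:dec} and \eqref{eq:local},
\begin{equation}\label{eq:sum}
\|\widehat Y-\eta_L(g)\|_2\le\frac1{\sqrt{N_0}}
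+C\,\Big(\sum_{p=0}^{L-1}\frac{b_p^2}{N_p}\Big)^{1/2}
+C\sum_{p=0}^{L-1}\frac{b_p}{N_p}\ .
\end{equation}
For $r\in\{1,2\}$, Jensen's inequality and $N_p\ge N_n$ for $p\le n$ give
\[
\sum_{p=0}^{L-1}\frac{b_p^r}{N_p}
\le(1-\theta)^{1-r}\sum_{0\le p\le n\le L-1}\theta^{\,n-p}\,\frac{\delta_n^r}{N_n}
\le(1-\theta)^{-r}\sum_{n=0}^{L-1}\frac{\delta_n^r}{N_n}\ .
\]
Inserting this in \eqref{eq:sum} and squaring proves \eqref{eq:main}.
\end{proof}

\subsection{MLSMC Variance Analysis}

The form of \eqref{eq:main} also shortens the choice of sample sizes. By
Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\Big(\sum_{l=0}^{L-1}\frac{\delta_l}{N_l}\Big)^2\le
\Big(\sum_{l=0}^{L-1}\frac1{N_l}\Big)\sum_{l=0}^{L-1}\frac{\delta_l^2}{N_l}\ .
\end{equation}
Thus, as long as $\sum_l1/N_l$ stays bounded, the bound has the same form as for
independent levels, with $\delta_l^2$ in the role of $V_l$.

Keep the hypotheses of Theorem \ref{thm:main}, and let $h_l=k^{-l}$ for an integer
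$k>1$. Suppose that, for some $\alpha,\beta,\zeta>0$, one has
$|\eta_l(g)-\eta_\infty(g)|=\cO(h_l^\alpha)$ and $\delta_l^2=\cO(h_l^\beta)$, and
that a particle at level $l$ costs $\cO(h_l^{-\zeta})$. Given $\epsilon\in(0,1/2)$,
let $L$ be the least integer with $h_L^\alpha\le\epsilon$, and take
\[
N_l=\big\lceil\epsilon^{-2}K_L\,h_l^{(\beta+\zeta)/2}\big\rceil+(L-l)^2\ ;\qquad
K_L=\sum_{l=0}^{L-1}h_l^{(\beta-\zeta)/2}\ .
\]
This is the allocation of \cite{giles,bjltz} with $(L-l)^2$ particles added. It is
non-increasing in $l$, and satisfies $1/N_0\le\epsilon^2$,
$\sum_lh_l^\beta/N_l\le\epsilon^2$ and $\sum_l1/N_l\le\pi^2/6$. By \eqref{eq:main}
and \eqref{eq:cs}, $\bbE[\{\widehat Y-\eta_\infty(g)\}^2]=\cO(\epsilon^2)$. The cost
is at most a constant times
\[
\sum_{l=0}^{L-1}N_lh_l^{-\zeta}\le
\epsilon^{-2}K_L^2+h_L^{-\zeta}\sum_{j\ge1}(1+j^2)\,k^{-j\zeta}
=\epsilon^{-2}K_L^2+\cO(\epsilon^{-\zeta/\alpha})\ .
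\]
If $\min\{\beta,\zeta\}\le2\alpha$, this is $\cO(\epsilon^{-2})$,
$\cO(\epsilon^{-2}\log^2\epsilon)$ or $\cO(\epsilon^{-2-(\zeta-\beta)/\alpha})$,
according as $\beta>\zeta$, $\beta=\zeta$ or $\beta<\zeta$. These are the usual
MLMC rates. For comparison, \cite[Section 3.3]{bjltz} assumes $\zeta\le2\alpha$,
and \cite[Theorem 3.3]{jlz} assumes $\max\{\beta,\zeta\}\le2\alpha$.

\end{document}
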